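# A Short Proof of a Corrected Goldstein–Price Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldstein and Price asserted that their finite-difference Newton method converges to a minimizer, eventually takes unit steps, and converges superlinearly. As stated in their 1966 report, this is false: we give a smooth, uniformly convex counterexample in the plane.

For $C^2$ functions with uniformly positive definite Hessian on a closed convex initial level set, we give a short proof of a corrected theorem. The original algorithm has all three properties exactly when its difference increments have lower limit zero, and this is so whenever its parameter $r$ is small enough. If the increment is computed from the previous step instead of the previous direction, all three properties hold for every $r$.

---

The purpose of this note is to simplify the proof of the main theorem of Goldstein and Price [1]. That theorem cannot be proved as printed, because the example in the last section refutes it. We prove its three conclusions for every run of the original algorithm on which they jointly hold, and for every run once a single factor is inserted in the algorithm. We show directly that unit steps are eventually taken, and then read both convergence and its rate from one inequality.

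Fix $0<\delta<\frac12$ and $r>0$. Write $[\cdot,\cdot]$ for the inner product of Euclidean space $E_n$ and $I_1,\dots,I_n$ for its standard basis. Given $f:E_n\to\mathbb R$ and $x^0\in E_n$, put $S=\{x:f(x)\le f(x^0)\}$. As in [1], suppose that $f$ is $C^2$ on an open convex set $\hat S\supset S$, and that for some $\omega>0$ its Hessian satisfies
$$[u,H(x)u]\ge\omega\|u\|^2\qquad(x\in S,\ u\in E_n).$$
We also suppose that $S$ is closed and convex. Both properties are used tacitly in [1], and both are automatic if $f$ is convex. Neither can simply be dropped (Remark 3).

Abbreviate $p_k=\nabla f(x^k)$ and $s_k=x^{k+1}-x^k$. Starting with $\theta_0=r$, iteration $k$ of the algorithm is as follows.

1. Form the matrix $Q_k$ with columns $(\nabla f(x^k+\theta_kI_j)-p_k)/\theta_k$. Take $\phi_k=Q_k^{-1}p_k$ if $k\ge1$, $Q_k$ is defined and invertible, and $[p_k,Q_k^{-1}p_k]>0$. In all other cases take $\phi_k=p_k$.

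2. For $\gamma>0$ let
$$g_k(\gamma)=\frac{f(x^k)-f(x^k-\gamma\phi_k)}{\gamma[p_k,\phi_k]}.$$
Take $\gamma_k=1$ if $g_k(1)\ge\delta$. Otherwise take any $\gamma_k>0$ with $\delta\le g_k(\gamma_k)\le1-\delta$.

3. Put $x^{k+1}=x^k-\gamma_k\phi_k$, and update the increment by one of the rules
$$\text{(A)}\quad\theta_{k+1}=r\|\phi_k\|,\qquad\qquad\text{(B)}\quad\theta_{k+1}=r\gamma_k\|\phi_k\|=r\|s_k\|.$$

Rule (A) is that of [1], and (B) is the correction. They agree whenever $\gamma_k=1$. If $p_k=0$ the algorithm stops, and inequality (1) below shows that $x^k$ is the minimizer. We therefore consider infinite runs.

**Theorem.** *Under the above assumptions, consider the statements:*

*1) $\{x^k\}$ converges to a point $z$ at which $f$ is least;*

*2) $\gamma_k=1$ for all large $k$;*

*3) $\|x^{k+1}-z\|/\|x^k-z\|\to0$.*

*With rule (B), all three hold for every $r>0$. With rule (A), all three hold if and only if $\liminf\theta_k=0$. This is the case whenever $r\le r_0$, where $r_0>0$ depends only on $f$, $x^0$ and $\delta$.*

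Two lemmas precede the proof. Each comes from one application of Taylor's formula.

**Lemma 1.** *If $x,y\in S$ and $f(y)\le f(x)$, then*
$$\tfrac{\omega}{2}\|x-y\|^2\le[\nabla f(x),x-y].\tag{1}$$
*Moreover $S$ is compact, $f$ has a minimizer $z$, the iterates lie in $S$, and $s_k\to0$.*

**Proof.** Taylor's formula gives $f(y)\ge f(x)+[\nabla f(x),y-x]+\frac\omega2\|x-y\|^2$, and (1) follows. Taking $x=x^0$ shows that $S$ is bounded, hence compact, so $z$ exists. Since $g_k(\gamma_k)\ge\delta$, the values $f(x^k)$ decrease, and by (1)
$$f(x^k)-f(x^{k+1})\ge\delta[p_k,x^k-x^{k+1}]\ge\tfrac{\delta\omega}{2}\|s_k\|^2.$$
The left side tends to $0$ because $f$ is bounded below. ∎

Column $j$ of $Q_k$ is the average of $H(\cdot)I_j$ over the segment from $x^k$ to $x^k+\theta_kI_j$, provided this segment lies in $\hat S$. Also, $H$ is uniformly continuous on a compact neighborhood of $S$ in $\hat S$. Hence, for all small $t>0$,
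$$\|Q_k-H(y)\|\le\varepsilon(t)\quad\text{whenever }\theta_k\le t\text{ and }\|y-x^k\|\le t,\tag{2}$$
where $\varepsilon(t)\to0$ as $t\to0$. (One may take $\sqrt n$ times the modulus of continuity of $H$ at $2t$.) Fix $\eta>0$ so small that this neighborhood contains all points within distance $\eta$ of $S$, and $\varepsilon(\eta)\le(\frac12-\delta)\omega$. The number $\eta$ does not depend on $r$.

**Lemma 2.** *If $k\ge1$ and $\theta_k\le\eta$, then $Q_k\phi_k=p_k$, $\|\phi_k\|\le2\|p_k\|/\omega$, and*
$$g_k(\gamma)\ge1-(1-\delta)\gamma\quad\text{whenever }0<\gamma\|\phi_k\|\le\eta.\tag{3}$$

**Proof.** By (2) with $y=x^k$, we have $[u,Q_ku]\ge\frac\omega2\|u\|^2$ for all $u$. So $Q_k$ is invertible, step 1 selects $\phi_k=Q_k^{-1}p_k$, and
$$[p_k,\phi_k]=[\phi_k,Q_k\phi_k]\ge\tfrac\omega2\|\phi_k\|^2.$$
This gives the bound on $\|\phi_k\|$. By Taylor's formula and (2), for some $\xi$ between $x^k$ and $x^k-\gamma\phi_k$,
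$$1-g_k(\gamma)=\frac\gamma2\,\frac{[\phi_k,H(\xi)\phi_k]}{[\phi_k,Q_k\phi_k]}\le\frac\gamma2\Big(1+\frac{2\varepsilon(\eta)}{\omega}\Big)\le(1-\delta)\gamma.\qquad∎$$

**Proof of Theorem.** We show that, under either rule, 1)–3) follow from the condition
$$\theta_k\le\eta\quad\text{for infinitely many }k.\tag{4}$$
By (4) and Lemma 1, there is $N\ge1$ such that $\theta_N\le\eta$ and $\|s_k\|\le\eta\min(\delta,1/r)$ for all $k\ge N$.

Let $k\ge N$ and $\theta_k\le\eta$, and suppose that $g_k(1)<\delta$. Then $g_k(\gamma_k)\le1-\delta$, so (3) at $\gamma=\gamma_k$ gives $\gamma_k\ge\delta$. Hence $\|\phi_k\|\le\|s_k\|/\delta\le\eta$. Now (3) applies at $\gamma=1$ and gives $g_k(1)\ge\delta$, a contradiction. Therefore $\gamma_k=1$, and $\theta_{k+1}=r\|s_k\|\le\eta$. By induction this holds for every $k\ge N$, which proves 2) and shows that $\theta_k\to0$.

For $k\ge N$ we now have $p_k=-Q_ks_k$, and so
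$$p_{k+1}=\int_0^1\big(H(x^k+ts_k)-Q_k\big)s_k\,dt.$$
Put $\varepsilon_k=\varepsilon(\max(\theta_k,\|s_k\|))$, which tends to $0$. By (1) with $x=x^{k+1}$ and $y=z$, and by (2),
$$\tfrac\omega2\|x^{k+1}-z\|\le\|p_{k+1}\|\le\varepsilon_k\|s_k\|\le\varepsilon_k\big(\|x^{k+1}-z\|+\|x^k-z\|\big).\tag{5}$$
Thus $\|x^{k+1}-z\|\le(4\varepsilon_k/\omega)\|x^k-z\|$ as soon as $\varepsilon_k\le\omega/4$. This proves both 1) and 3).

It remains to see when (4) holds. With rule (B) it always does, since $s_k\to0$. With rule (A) it holds if $\liminf\theta_k=0$. Conversely, 1) and 2) give $\theta_{k+1}=r\|s_k\|$ for large $k$, and hence $\theta_k\to0$.

Finally, let $G=\max_S\|\nabla f\|$, and use rule (A) with
$$r\le r_0=\frac{\eta}{G\max(1,2/\omega)}.$$
Then $\theta_1\le rG\le\eta$, and by Lemma 2, $\theta_k\le\eta$ implies $\theta_{k+1}\le2rG/\omega\le\eta$ for $k\ge1$. So (4) holds. ∎

**Remarks.**

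1. The argument of [1] has three stages: convergence, acceptance of the unit step, and the rate. So do the simplest treatments of damped Newton-like methods known to us (see [2] and [3, Ch. 3]). Here the first stage is eliminated, because applying (3) first at $\gamma_k$ and then at $1$ yields unit steps before convergence is known. There is no appeal to a convergence theorem for descent methods, no angle estimate, no cluster point argument, and no perturbation lemma for inverses.

2. Several ingredients are classical. Deducing $s_k\to0$ from descent and convexity is an idea found in Ortega and Rheinboldt [2, Ch. 14]. Obtaining the rate from the new gradient, as in (5), is the device of Dennis and Moré [4]. Increments tied to the previous step are familiar from secant and finite-difference methods; see Polak [5] and Grapiglia, Gonçalves and Silva [6]. We claim no novelty for rule (B).

3. The tacit assumptions on $S$ matter under either rule. Let $f(x)=x^2$ for $x>1$, $f(x)=5$ for $x\le1$, and $x^0=2$. Then $S=(1,2]$ is not closed, and $f$ has no minimizer. Next, let $f$ be smooth, equal to $x^2/2$ on $[-2,2]$ and to $(x-10)^2/2-1$ on $[8,12]$, and greater than $\frac12$ elsewhere. For $x^0=1$ the set $S$ is not convex, and the algorithm stops at $x^1=0$, which does not minimize $f$.

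4. Step 2 can always be carried out. The $\gamma\ge0$ with $x^k-\gamma\phi_k\in S$ form an interval $[0,b]$ with $b>0$, and $f(x^k-b\phi_k)=f(x^0)\ge f(x^k)$. So $g_k$ is continuous on $(0,b]$, with $g_k(0+)=1$ and $g_k(b)\le0$, and it takes the value $\frac12$.

5. The proof also covers the extension in [1] to arbitrary matrices with $\|Q_k-H(x^k)\|\to0$. The increments served only to make $\|Q_k-H(y)\|$ small for $y$ near $x^k$. That is now true for all large $k$, so the induction is unnecessary.

## A Counterexample

Lemma 1 of [1] assumes that $\theta_k\to0$, but it is applied there when only the steps are assumed to tend to $0$. With rule (A) the steps can tend to $0$ while $\theta_k$ stays constant. Failures of other line search methods were constructed by Mascarenhas [7] and by Jarre and Toint [8]. We know of no earlier example for the present algorithm.

**Proposition.** *Let $r=\sqrt2/3$ and $0<\delta<\frac12$. There is a $C^\infty$ function on $E_2$, with Hessian bounded and uniformly positive definite on the whole plane, for which some run with rule (A) has $\gamma_k\to0$ and converges to a nonstationary point. For $\delta=\frac13$, such a run is obtained by always taking the first admissible number among $1,\frac12,\frac14,\dots$ as $\gamma_k$.*

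**Proof.** Let $\sigma(w)=\sin^2(\pi w/2)$. Choose a smooth function $\beta$ of compact support with $|\beta'|\le2$ and $\beta(u)=u-4$ on $[1,2]$. Define
$$F(u,w)=\tfrac32u^2+Kw^2+\sigma(w)\int_1^u\beta(t)\,dt+\int_0^w(3+\sigma(t))\,dt.$$
Then $1\le F_{uu}\le5$, while $F_{uw}$ and $F_{ww}-2K$ are bounded independently of $K$. Fix $K>0$ so large that the Hessian of $F$ is at least $\frac12I$ everywhere. Put
$$f(x)=cF(Px),\qquad P=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad c=\frac{3}{12K+8}.$$
The Hessian of $f$ has the required properties, and $\nabla f(x)=cP\nabla F(Px)$. Since $\sigma'$ vanishes at the integers, we have for $0\le u\le1$
$$\nabla F(1,3)=(0,\,6K+4),\qquad\nabla F(u,0)=(3u,\,3),\qquad\nabla F(u+1,\pm1)=(4u,\,4\pm2K).$$

Start at $x^0=(2,-1)$, so that $Px^0=(1,3)$. Then $\phi_0=p_0=(\frac32,-\frac32)$, and
$$g_0(1)=\frac{c\,(F(1,3)-F(1,0))}{9/2}=\frac{6K+7}{12K+8}>\frac12.$$
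Hence $\gamma_0=1$, $x^1=(\frac12,\frac12)$ and $\theta_1=1$.

Suppose now that $k\ge1$, $\theta_k=1$ and $x^k=(\frac u2,\frac u2)$ with $0<u\le1$. The matrix $P$ sends $x^k$, $x^k+I_1$ and $x^k+I_2$ to $(u,0)$, $(u+1,1)$ and $(u+1,-1)$. Therefore
$$p_k=cP\begin{pmatrix}3u\\3\end{pmatrix},\qquad Q_k=cP\begin{pmatrix}u&u\\1+2K&1-2K\end{pmatrix}.$$
The last matrix has determinant $-4Ku\ne0$. We find $Q_k^{-1}p_k=(\frac32,\frac32)$, whose inner product with $p_k$ is $9cu>0$. So $\phi_k=(\frac32,\frac32)$, and again $\theta_{k+1}=1$.

Since $P(x^k-\gamma\phi_k)=(u-3\gamma,0)$,
$$g_k(\gamma)=\frac{\frac32\big(u^2-(u-3\gamma)^2\big)}{9u\gamma}=1-\frac{3\gamma}{2u}.$$
In particular $g_k(1)<0$, and the unit step is rejected. Take $\gamma_k=au$, where $a$ is a fixed number with $\frac23\delta\le a<\frac13$. This choice is admissible, since $\frac12<g_k(au)\le1-\delta$. The next iterate has the same form, with $(1-3a)u$ in place of $u$. By induction,
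$$x^k=(1-3a)^{k-1}\big(\tfrac12,\tfrac12\big),\qquad\gamma_k=a(1-3a)^{k-1},\qquad\theta_k=1\qquad(k\ge1).$$
Thus $\gamma_k\to0$ and $x^k\to0$ at a linear rate, although $\nabla f(0)=3c(1,-1)\ne0$. All three conclusions asserted in [1] fail.

For $\delta=\frac13$ take $a=\frac14$. Then $\gamma_k=4^{-k}$ and $g_k(\gamma_k)=\frac58$, whereas $g_k(\gamma)\le\frac14<\delta$ for $\gamma\ge2\gamma_k$. So repeated halving selects exactly these steps. ∎
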